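\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{List-Decodable Deletion Codes Beyond the Random Coding Bound\\ for Every Fixed List Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
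\maketitle

\begin{abstract}
A set of binary words of length $n$ is a $t$-list decodable $k$-deletion code if no word of length $n-k$ is a subsequence of more than $t$ of its members. For fixed $k,t\geq 2$, the best published lower bound on the size of such a code, due to Lin, is $2^n/n^{k+k/t}$ up to a logarithmic factor. This is the exponent given by random coding. We show that for all fixed $k$, $t$ and $\eps>0$ there are codes of size $\Omega(2^n/n^{k+(k-1)/t+\eps})$, which improves Lin's bound by a factor of $n^{1/t-o(1)}$. For two deletions and list size two, the exponent drops from $3$ to $5/2+o(1)$. The codes tolerate any mixture of $k$ insertions, deletions and substitutions. For fixed $k,t,\eps$, the same exponent is attained with deterministic polynomial-time construction, encoding and list decoding.
\end{abstract}

\section{Introduction}
Suppose that an adversary removes $k$ bits from a word $x\in\{0,1\}^n$ and hands over the remaining $n-k$ bits without saying where the gaps are. A code $\cC\subseteq\{0,1\}^n$ is a $k$-deletion code if every $x\in\cC$ is determined by what is handed over. It is $t$-list decodable if the receiver can always narrow $x$ down to at most $t$ codewords. We write $M(n,k,t)$ for the largest size of a $t$-list decodable $k$-deletion code of length $n$, and we study the power of $n$ in $2^n/M(n,k,t)$ when $k$ and $t$ are fixed.

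For unique decoding, Levenshtein \cite{Lev65} proved that
\[
\Omega_k\left(\frac{2^n}{n^{2k}}\right)\leq M(n,k,1)\leq O_k\left(\frac{2^n}{n^{k}}\right),
\]
and that the Varshamov--Tenengolts codes \cite{VT65} meet the upper bound when $k=1$. For $k\geq2$, Alon, Bourla, Graham, He and Kravitz \cite{ABGHK24} gained a factor of $\log n$ in the lower bound. En Gad \cite{EG26a} recently lowered the exponent from $2k$ to $2k-1$, up to a polylogarithmic factor, and then made his codes explicit \cite{EG26b}. His theorem is the analogue for deletions of Varshamov's improvement \cite{Var57} of the greedy bound in the Hamming metric.

For larger lists, Levenshtein's packing argument gives $M(n,k,t)=O_k(t2^n/n^k)$. Guruswami and H\aa stad \cite{GH21} constructed codes with exponent $3$ for $k=t=2$. Lin \cite{Lin26} treated all parameters by finding large independent sets in a hypergraph, and proved that
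\begin{equation}\label{eq:lin}
M(n,k,t)\geq\Omega_k\left(\frac{2^n\,t\log^{1/t}n}{n^{k+k/t}}\right)\qquad\text{for } t\leq n^k .
\end{equation}
Con, Gabrys, Singhvi and Yaakobi \cite{CGSY26} reached the exponent $k+k/t$ with polynomial-time codes that also handle insertions and substitutions. This is the exponent obtained by sampling words independently and removing one word from each oversized list. When $k,t\geq 2$ we have $k+k/t\leq 2k-1$, so En Gad's codes do not improve on it.

\paragraph{Our results.}
We lower the exponent in \eqref{eq:lin} for every fixed list size. Our starting point comes from \cite{EG26a}. A word is hashed by a random linear map applied to its substring counts, and a collision that overlaps an earlier one has one less free position. En Gad uses this to show that the graph of the remaining collisions is bipartite on most words.

For lists, a collision consists of $t+1$ words. Their count vectors may be affinely dependent, and two collisions may share some of their linear equations, so the probabilities do not simply multiply. We therefore work with subspaces. A partition argument, adapted from the work of Chen and Zhang on folded Reed--Solomon codes \cite{CZ25}, shows that the differences within any oversized list span a space containing a subspace of small support. This is a statement about generalized Hamming weights in the sense of Wei \cite{Wei91}. We prove that for most words only boundedly many minimal subspaces of this kind survive the hash near any one position.

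A second linear hash with constantly many output bits can then remove all survivors. The difficulty is that this hash has to be chosen separately for each word, whereas the members of a list must be compared under the same hash. We compute it for a constant number of search radii around the word. By the pigeonhole principle, there is a radius at which all members of a given list make the same choice. This step takes the place of the two-colouring in \cite{EG26a}.

\begin{theorem}\label{thm:main}
Fix integers $k,t\geq1$ and a real $\eps>0$. For all sufficiently large $n$ there is a $t$-list decodable $k$-deletion code $\cC\subseteq\{0,1\}^n$ with
\[
|\cC|\geq\Omega_{k,t,\eps}\left(\frac{2^n}{n^{k+(k-1)/t+\eps}}\right).
\]
\end{theorem}

Letting $\eps$ tend to zero slowly gives the following.

\begin{corollary}
For fixed $k,t\geq 1$ we have $M(n,k,t)\geq 2^n/n^{k+(k-1)/t+o(1)}$. In particular, $M(n,2,2)\geq 2^n/n^{5/2+o(1)}$ and $M(n,3,2)\geq 2^n/n^{4+o(1)}$.
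\end{corollary}

The improvement concerns fixed $k,t\geq2$. For $k=1$ the exponent is the known optimal one. For $t=1$ it is En Gad's, and his lower-order factor is better than ours. We claim no improvement on \eqref{eq:lin} when $t$ grows with $n$.

The proof applies to a larger class of errors, and it can be derandomized.

\begin{definition}
An \emph{edit} is the insertion, deletion or substitution of one letter. The \emph{edit distance} $d(u,v)$ is the least number of edits that turn $u$ into $v$. A code $\cC\subseteq\{0,1\}^n$ is \emph{$t$-list decodable from $k$ edits} if for every binary word $y$, at most $t$ words $x\in\cC$ satisfy $d(x,y)\leq k$. Its \emph{redundancy} is $n-\log_2|\cC|$.
\end{definition}

Such a code is in particular a $t$-list decodable $k$-deletion code. The next theorem improves the coefficient $k+k/t$ of \cite[Theorem~1.2]{CGSY26}.

\begin{theorem}\label{thm:explicit}
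Fix integers $k,t\geq1$ and a real $\eps>0$. For all sufficiently large $n$ there is a binary code of length $n$ that is $t$-list decodable from $k$ edits and has redundancy at most
\[
\left(k+\frac{k-1}{t}+\eps\right)\log_2 n .
\]
It can be constructed, encoded and list decoded deterministically in time $n^{O_{k,t,\eps}(1)}$.
\end{theorem}

The degree of the polynomial in the running time is very large, and we do not try to reduce it.

\section{Preliminaries}
Fix $k,t,\eps$ and let $n$ be large. Implied constants may depend on $k,t,\eps$, and $\tO(\cdot)$ also hides a factor $(\log n)^{O(1)}$. We use the constants
\[
\kappa=k+\frac{k-1}{t},\qquad m=k(t+1)=\kappa t+1,\qquad D=\lceil 2/\eps\rceil,\qquad C=2^{D^2},\qquad R=4k(2ktC+1),
\]
and three integers of order $\log n$,
\[
\ell=(mD+4)\lceil\log_2 n\rceil,\qquad L=(2R+3)\ell,\qquad h=\lceil(\kappa+\eps)\log_2 n\rceil .
\]
A vector space over $\F_2$ of dimension less than $D$ has at most $C$ subspaces. It matters that $C$ is chosen before $R$.

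Substrings are always contiguous. Two words at edit distance $\delta$ have an \emph{alignment}: they can be written in two rows, with blanks inserted, so that exactly $\delta$ columns are \emph{mismatched}, meaning that their two entries differ.

To avoid special cases at the ends of a word, we take $2L$ distinct new letters $\#_1,\dots,\#_{2L}$ and pad each binary word $z$ to
\[
\hat z=\#_1\cdots\#_L\;z\;\#_{L+1}\cdots\#_{2L}.
\]

\begin{definition}
A \emph{gram} is a length-$L$ substring of a padded word, and $\cG$ is the set of all grams. For a substring $u$ of a padded word, let $\sigma(u)\in\F_2^{\cG}$ record the number of occurrences of each gram in $u$, modulo $2$. The \emph{spectrum} of a binary word $z$ is $\phi(z)=\sigma(\hat z)$.
\end{definition}

Note that $|\cG|=2^{O(L)}=n^{O(1)}$. A \emph{repeat} of $x$ is a pair of distinct positions at which equal length-$\ell$ substrings of $x$ begin. If $x$ is repeat-free then so is $\hat x$, because each padding letter occurs once. The following fact is standard; see \cite{Ukk92} and \cite[Section~2.1]{EG26a}.

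\begin{fact}\label{fact:repeat}
The expected number of repeats of a uniformly random $x\in\{0,1\}^n$ is at most $n^{-mD-2}$. Distinct repeat-free words have distinct spectra.
\end{fact}
\begin{proof}
The length-$\ell$ substrings at two given positions agree with probability $2^{-\ell}$, whether or not they overlap, and $n^22^{-\ell}\leq n^{-mD-2}$. If $x$ is repeat-free, then $\phi(x)$ is the indicator vector of the set of grams of $\hat x$. The first gram is $\#_1\cdots\#_L$. Each gram other than $\#_{L+1}\cdots\#_{2L}$ is followed by the unique gram in the set that begins with its last $L-1$ letters. So $\phi(x)$ determines $x$.
\end{proof}

Suppose that one edit turns the binary word $z$ into the binary word $z'$. Then $\hat z'$ arises from $\hat z$ by replacing a substring $u=u_1au_2$ with $u'=u_1bu_2$, where $|u_1|=|u_2|=L-1$ and each of $a,b$ is a bit or is empty. We call $(u,u')$ a \emph{patch}. Occurrences of grams that do not lie within $u$ or $u'$ are unaffected, so
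\begin{equation}\label{eq:patch}
\phi(z)+\phi(z')=\sigma(u)+\sigma(u').
\end{equation}

\begin{definition}\label{def:atom}
An \emph{atom} is a nonzero vector $v=\sigma(u)+\sigma(u')$, where $(u,u')$ is a patch. For an integer $0\leq r\leq R$, a word $w$ is an \emph{$r$-source} of $v$ if $d(u,w)\leq r$ for some such patch. For a binary word $x$ and a position $i$ of $\hat x$, let $\cA_r(x,i)$ be the set of atoms having an $r$-source that occurs in $\hat x$ starting at position $i$. Put
\[
\cA_r(x)=\bigcup_i\cA_r(x,i),\qquad \cN(x,i)=\bigcup_{j:\,|j-i|\leq3L}\cA_R(x,j).
\]
\end{definition}

Since $2L-2\leq|u|\leq 2L-1$ and $R\leq L-3$, every source has length between $1$ and $3L$. Informally, $\cA_r(x)$ contains the possible effects of one edit made after at most $r$ other edits to $x$, and $\cN(x,i)$ contains those that occur near position $i$.

The support $\supp S$ of a set $S\subseteq\F_2^{\cG}$ is the union of the supports of its members.

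\begin{definition}\label{def:critical}
Let $A$ be a set of atoms, and join two atoms when their supports intersect. The connected components are the \emph{clusters} of $A$; their supports are pairwise disjoint. For a subspace $W\subseteq\spn A$, let $s_A(W)$ be the number of clusters whose support meets $\supp W$. The pair $(A,W)$ is \emph{critical} if $|A|\leq m$, $W\neq0$, and
\begin{enumerate}
\item[(i)] $A$ has at most $\kappa\dim W+1$ clusters;
\item[(ii)] $s_A(U)>\kappa\dim U+1$ for every subspace $U$ with $0\neq U\subsetneq W$.
\end{enumerate}
\end{definition}

Whether a pair is critical does not depend on any word $x$.

\section{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:explicit}}
We first show that the atoms of a repeat-free word are spread thinly along it.

\begin{lemma}\label{lem:local}
Let $x\in\{0,1\}^n$.
\begin{enumerate}
\item[(a)] For every position $i$ we have $|\cN(x,i)|=\tO(1)$. Hence $|\cA_R(x)|=\tO(n)$.
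\item[(b)] If $x$ is repeat-free and the supports of $v\in\cA_R(x,i)$ and $v'\in\cA_R(x,j)$ intersect, then $|i-j|\leq 3L$. In particular $v'\in\cN(x,i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), there are $O(L^2)$ choices for the start and the length of a source $w$. The alphabet has $2L+2$ letters, so $L^{O(R)}$ words $u$ are within distance $R$ of $w$. Each $u$ is the first word of $O(1)$ patches. As $R$ is constant, the total is $\tO(1)$.

For (b), let $w$ and $w'$ be $R$-sources of $v$ and $v'$ starting at $i$ and $j$, and let the gram $g$ lie in both supports. Cut $g$ into $2R+3$ blocks of length $\ell$. The gram $g$ occurs in one of the two words of the patch that has $w$ as a source, and that word has an alignment with $w$ with at most $R+1$ mismatched columns. The blocks occupy disjoint intervals of columns, so at least $R+2$ of them occur unchanged in $w$. The same holds for $w'$, so some block occurs in both. This block occurs only once in $\hat x$. Thus the occurrences of $w$ and $w'$ overlap, and $|i-j|\leq3L$.
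\end{proof}

Next we compare the atoms of two nearby words.

\begin{lemma}\label{lem:stable}
Let $x,x'$ be binary words with $d(x,x')\leq\delta$. There is a set $I$ of at most $\delta$ positions of $\hat x$ such that, for all $0\leq r\leq R-\delta$,
\[
\cA_r(x')\subseteq\cA_{r+\delta}(x)\qquad\text{and}\qquad\cA_r(x)\,\triangle\,\cA_r(x')\subseteq\bigcup_{i\in I}\cN(x,i).
\]
\end{lemma}
\begin{proof}
Align $x$ with $x'$ using at most $\delta$ mismatched columns, and extend the alignment by matching the padding. For each mismatched column, put into $I$ the position of the last letter of $\hat x$ that lies in or before that column.

A substring of either padded word spans an interval of columns. In the other row, this interval contains a substring at distance at most $\delta$ from the first. The triangle inequality gives the first inclusion.

Now let $v\in\cA_r(x)\triangle\cA_r(x')$, and take an $r$-source of $v$ in one of the two padded words. Its interval of columns contains a mismatched column, since otherwise the same source would occur in the other word. Let $w$ be the substring of $\hat x$ in this interval. It is an $R$-source of $v$, so $1\leq|w|\leq3L$. If $w$ starts at $j$, then the mismatched column contributed a position $i\in I$ with $j-1\leq i<j+3L$. Hence $v\in\cA_R(x,j)\subseteq\cN(x,i)$.
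\end{proof}

The next lemma extracts a critical pair from any $t+1$ distinct error vectors. This is where the value of $\kappa$ is used. The partition along a flag of affine subspaces follows the idea of \cite{CZ25}.

\begin{lemma}\label{lem:critical}
Let $A$ be a set of at most $m$ atoms, and let $e_0,\dots,e_t$ be distinct vectors, each a sum of at most $k$ members of $A$. Then there is a critical pair $(A',W)$ with $A'\subseteq A$ and $W\subseteq\spn\{e_1+e_0,\dots,e_t+e_0\}$.
\end{lemma}
\begin{proof}
Call a nonzero subspace $W$ of $\spn\{e_1+e_0,\dots,e_t+e_0\}$ \emph{light} if $s_A(W)\leq\kappa\dim W+1$. It suffices to show that a light subspace exists. Indeed, take a light $W$ of least dimension, and let $A'$ be the union of the clusters whose supports meet $\supp W$. The coordinate projection onto $\supp A'$ fixes the vectors of $W$ and $A'$ and sends those of $A\setminus A'$ to zero, so $W\subseteq\spn A'$. Condition (i) holds because $W$ is light, and condition (ii) holds by minimality.

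For a cluster $c$ of $A$, let $\pi_c$ be the coordinate projection onto its support. For nonempty $S\subseteq\{e_0,\dots,e_t\}$, define
\[
f_c(S)=\min_{v}\big|\{e\in S:\pi_c(e)\neq v\}\big|,\qquad f(S)=\sum_c f_c(S).
\]
Each $e_j$ has nonzero projection on at most $k$ clusters. Taking $v=0$ for every cluster gives
\begin{equation}\label{eq:fupper}
f(\{e_0,\dots,e_t\})\leq k(t+1)=\kappa t+1 .
\end{equation}
Suppose that no subspace is light. We prove by induction on $|S|$ that
\begin{equation}\label{eq:flower}
f(S)>\kappa(|S|-1)+1\qquad\text{whenever }|S|\geq2,
\end{equation}
which contradicts \eqref{eq:fupper}.

Let $v_0,\dots,v_q\in S$ be an affine basis of the affine hull of $S$, and let $W=\spn\{v_1+v_0,\dots,v_q+v_0\}$, so $\dim W=q\geq1$. Let $P_j$ consist of the points of $S$ that lie in the affine hull of $v_0,\dots,v_j$ but not in that of $v_0,\dots,v_{j-1}$. The sets $P_0,\dots,P_q$ are nonempty and partition $S$. Any choice of one point from each of them is again an affine basis.

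Let $c$ be a cluster whose support meets $\supp W$, and let $v$ attain the minimum in $f_c(S)$. Some part $P_j$ has no point with projection $v$. Otherwise $\pi_c$ would be constant on an affine basis, and so would vanish on $W$. That part contributes $|P_j|\geq f_c(P_j)+1$ to $f_c(S)$, and every other part $P_{j'}$ contributes at least $f_c(P_{j'})$. Thus $f_c(S)\geq1+\sum_jf_c(P_j)$. For each remaining cluster, $\pi_c$ is constant on $S$, and $f_c$ vanishes on $S$ and on all the parts.

By induction $f(P_j)\geq\kappa(|P_j|-1)$; this is trivial when $|P_j|=1$. Since $W$ is not light,
\[
f(S)\geq s_A(W)+\sum_{j=0}^qf(P_j)>\kappa q+1+\kappa(|S|-q-1)=\kappa(|S|-1)+1 .
\]
This proves \eqref{eq:flower}.
\end{proof}

We now introduce the first hash, a linear map $H:\F_2^{\cG}\to\F_2^h$. For $x\in\{0,1\}^n$ and a position $i$ of $\hat x$, an \emph{obstruction for $x$ at $i$} is a sequence of critical pairs $(A_1,W_1),\dots,(A_p,W_p)$ with $p\leq D$ such that
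\begin{itemize}
\item each $A_j$ is contained in $\cA_R(x)$ and contains an atom of $\cN(x,i)$;
\item the spaces $V_j=W_1+\dots+W_j$ satisfy $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_p$ and $\dim V_p\geq D$.
\end{itemize}
The obstruction \emph{survives} if $V_p\subseteq\ker H$. We call $x$ \emph{good} for $H$ if it is repeat-free and has no surviving obstruction at any position.

\begin{lemma}\label{lem:count}
Let $x\in\{0,1\}^n$ be repeat-free and let $H$ be uniformly random. The expected number of surviving obstructions for $x$, summed over all positions, is $\tO(1/n)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local}, the support of an atom of $\cA_R(x)$ meets the supports of $\tO(1)$ atoms of $\cA_R(x)$. So each atom lies in $\tO(1)$ connected subsets of $\cA_R(x)$ of size at most $m$, and there are $\tO(n)$ such subsets in all.

Fix $i$, $p$ and the increments $\delta_j=\dim V_j-\dim V_{j-1}\in\{1,\dots,m\}$. We claim that once the first $j-1$ pairs are chosen, there are $\tO(n^{\kappa\delta_j})$ choices for $(A_j,W_j)$.

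Call an atom of $\cA_R(x)$ an \emph{anchor} if it lies in $\cN(x,i)$ or its support meets $\supp(A_1\cup\dots\cup A_{j-1})$. There are $\tO(1)$ anchors. Call a cluster of $A_j$ \emph{free} if it contains no anchor. Put $U=W_j\cap V_{j-1}$, so that $\dim U=\dim W_j-\delta_j$.

If $U=0$, then $A_j$ has at most $\kappa\delta_j+1$ clusters by condition (i) of Definition~\ref{def:critical}. One of them contains an atom of $\cN(x,i)$, so at most $\kappa\delta_j$ are free.

If $U\neq0$, then $U$ is a nonzero proper subspace of $W_j$, and $\supp U\subseteq\supp(A_1\cup\dots\cup A_{j-1})$. No cluster counted by $s_{A_j}(U)$ is free. By conditions (i) and (ii), the number of free clusters is at most
\[
(\kappa\dim W_j+1)-(\kappa\dim U+1)=\kappa\delta_j .
\]

In both cases $A_j$ has at most $\kappa\delta_j$ free clusters, with $\tO(n)$ choices for each, and at most $m$ other clusters, with $\tO(1)$ choices for each. Given $A_j$, there are $O(1)$ subspaces $W_j$ of its span. This proves the claim.

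Hence there are $\tO(n^{\kappa\Delta})$ obstructions at $i$ with the given increments, where $\Delta=\sum_j\delta_j\geq D$. Each survives with probability $2^{-h\Delta}\leq n^{-(\kappa+\eps)\Delta}$. Summing over the $O(1)$ sequences of increments and the $O(n)$ positions gives $\tO(n^{1-\eps D})=\tO(1/n)$.
\end{proof}

In the next three lemmas, $H$ is an arbitrary fixed linear map. For $0\leq r\leq R$, let
\[
\cW_r(x)=\{W\subseteq\ker H:\ (A,W)\text{ is critical for some }A\subseteq\cA_r(x)\}.
\]
These families increase with $r$. Let $\cU(x,i)$ be the set of those $W\subseteq\ker H$ for which $(A,W)$ is critical for some $A\subseteq\cA_R(x)$ that contains an atom of $\cN(x,i)$. If the members of $\cU(x,i)$ spanned a space of dimension at least $D$, then choosing them one at a time, each enlarging the span, would give a surviving obstruction after at most $D$ steps. Therefore
\begin{equation}\label{eq:sparse}
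|\cU(x,i)|\leq C\qquad\text{for every good $x$ and every position $i$.}
\end{equation}
This bound lets us choose the second hash greedily, one column at a time, as in Varshamov's argument.

\begin{lemma}\label{lem:second}
Let $\cW=\cW_r(x)$ for a good word $x$ and some $0\leq r\leq R$. There is a linear map $G_{\cW}:\F_2^{\cG}\to\F_2^{D^2+1}$ that does not vanish identically on any $W\in\cW$. It can be chosen by a rule that depends only on the family $\cW$, and not on $x$ or $r$.
\end{lemma}
\begin{proof}
We first check that a gram $g$ lies in the support of at most $C$ members of $\cW$. If it lies in the support of one, then it lies in the support of an atom of $\cA_R(x,i)$ for some $i$. Fix this $i$. Whenever $g\in\supp W$ and $(A,W)$ is critical with $A\subseteq\cA_r(x)$, some atom of $A$ has $g$ in its support, and this atom lies in $\cN(x,i)$ by Lemma~\ref{lem:local}(b). So all members of $\cW$ whose support contains $g$ belong to $\cU(x,i)$, and \eqref{eq:sparse} applies.

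Order $\cG$ once and for all, and select the lexicographically first nonzero vector of each $W\in\cW$. Choose the columns of $G_{\cW}$ in order. When we reach the column of $g$, each selected vector whose last nonzero coordinate is $g$ would be sent to zero by exactly one value of this column. At most $C<2^{D^2+1}$ values are excluded in this way, and we take the first remaining value.
\end{proof}

Two nearby words may have different families $\cW_r$ for a given $r$. However, they cannot differ for every $r$.

\begin{lemma}\label{lem:radius}
Let $x_0$ be good, and let $x_1,\dots,x_t\in\{0,1\}^n$ be within edit distance $2k$ of $x_0$. Then there is an $r$ with $2k\leq r\leq R-2k$ such that $\cW_r(x_0)=\cW_r(x_1)=\dots=\cW_r(x_t)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:stable} with $\delta=2k$ to each pair $x_0,x_j$, and let $I$ be the union of the resulting sets of positions of $\hat x_0$. Put $\cU=\bigcup_{i\in I}\cU(x_0,i)$. By \eqref{eq:sparse}, $|\cU|\leq2ktC$.

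Let $2k\leq r\leq R-2k$ and $0\leq j\leq t$. The first inclusion of Lemma~\ref{lem:stable}, used in both directions, gives
\begin{equation}\label{eq:sandwich}
\cW_{r-2k}(x_0)\subseteq\cW_r(x_j)\subseteq\cW_{r+2k}(x_0).
\end{equation}
We also have
\begin{equation}\label{eq:diff}
\cW_r(x_0)\,\triangle\,\cW_r(x_j)\subseteq\cU .
\end{equation}
To see this, let $W$ belong to the left side. Then $W\subseteq\ker H$, and there is a critical pair $(A,W)$ with $A$ contained in exactly one of $\cA_r(x_0)$ and $\cA_r(x_j)$. In either case $A\subseteq\cA_R(x_0)$. Moreover, $A$ contains an atom of $\cA_r(x_0)\triangle\cA_r(x_j)$, which lies in $\cN(x_0,i)$ for some $i\in I$. So $W\in\cU(x_0,i)$.

The sets $\cW_{4kq}(x_0)\cap\cU$, for $q=0,1,\dots,2ktC+1$, form an increasing chain of subsets of $\cU$. The chain has more than $|\cU|$ steps, so its terms $q$ and $q+1$ are equal for some $q$. Take $r=4kq+2k$. By \eqref{eq:sandwich}, the families $\cW_r(x_j)$ all agree inside $\cU$. By \eqref{eq:diff}, they all agree outside $\cU$.
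\end{proof}

The radius in Lemma~\ref{lem:radius} depends on the list, so we record the second hash at every radius. The \emph{label} of a good word $x$ is
\[
\lambda(x)=\Big(H\phi(x),\ \big(G_{\cW_r(x)}\,\phi(x)\big)_{0\leq r\leq R}\Big).
\]
It has $h+(R+1)(D^2+1)$ bits, so there are $O(n^{\kappa+\eps})$ labels.

\begin{lemma}\label{lem:label}
The good words with any given label form a code that is $t$-list decodable from $k$ edits.
\end{lemma}
\begin{proof}
Suppose that distinct good words $x_0,\dots,x_t$ have the same label and are all within distance $k$ of a binary word $y$. By Fact~\ref{fact:repeat}, the vectors $e_j=\phi(x_j)+\phi(y)$ are distinct. Following a shortest sequence of edits from $y$ to $x_j$ and applying \eqref{eq:patch}, we write $e_j$ as a sum of at most $k$ atoms. Let $A$ be the set of all atoms used, so that $|A|\leq m$. Each of them lies in $\cA_0(z)$ for a word $z$ with $d(z,y)\leq k$, and hence $d(z,x_0)\leq2k$. By Lemma~\ref{lem:stable}, $A\subseteq\cA_{2k}(x_0)$.

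Let $V$ be the span of the vectors $e_j+e_0=\phi(x_j)+\phi(x_0)$. The labels agree, so $V\subseteq\ker H$. Lemma~\ref{lem:critical} therefore gives a subspace $W\subseteq V$ with $W\in\cW_{2k}(x_0)$.

By Lemma~\ref{lem:radius}, there is an $r$ with $2k\leq r\leq R$ for which all the families $\cW_r(x_j)$ equal one family $\cW$. This family contains $W$. The labels agree at radius $r$, so the single linear map $G_{\cW}$ takes the same value on $\phi(x_0),\dots,\phi(x_t)$. It thus vanishes on $V$, and hence on $W$. This contradicts Lemma~\ref{lem:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Fact~\ref{fact:repeat} and Lemma~\ref{lem:count}, a uniformly random $x$ is good for an independent uniformly random $H$ with probability $1-o(1)$. So some $H$ has at least $2^{n-1}$ good words. The most common label among them is shared by $\Omega(2^n/n^{\kappa+\eps})$ words. By Lemma~\ref{lem:label} these words are $t$-list decodable from $k$ edits, and in particular from $k$ deletions.
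\end{proof}

It remains to choose $H$ deterministically and to encode messages as good words. We use conditional expectations together with a form of enumerative coding \cite{Cov73} that needs only a lower estimate for the number of good words with a given prefix. Both steps follow \cite{GSY26,CGSY26}.

\begin{lemma}\label{lem:encode}
In deterministic polynomial time one can compute a linear map $H$ for which there is an injection from $\{0,\dots,2^{n-1}-1\}$ into the good words. The injection and a left inverse of it are computable in deterministic polynomial time.
\end{lemma}
\begin{proof}
We describe obstructions without reference to a word. A \emph{certificate} consists of
\begin{itemize}
\item a position $i\in\{1,\dots,n+2L\}$;
\item critical pairs $(A_1,W_1),\dots,(A_p,W_p)$, with $p\leq D$, whose partial sums $V_j=W_1+\dots+W_j$ strictly increase and satisfy $\dim V_p\geq D$;
\item for each $j$ and each atom of $A_j$, a starting position and an $R$-source of that atom which is a substring of some padded word, such that for each $j$ at least one of these starting positions is within $3L$ of $i$.
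\end{itemize}
The certificate \emph{matches} $x$ if all its sources occur in $\hat x$ at their prescribed positions. The matched words form a subcube of $\{0,1\}^n$ or the empty set. There are $2^{O(L)}=n^{O(1)}$ patches and possible sources, and a certificate involves at most $mD$ of each. So all certificates can be listed in polynomial time. A sequence of pairs is an obstruction for $x$ at $i$ exactly when it extends to a certificate with position $i$ that matches $x$.

Let $\beta_H(x)$ be the number of repeats of $x$ plus the number of certificates that match $x$ and have $V_p\subseteq\ker H$. If $\beta_H(x)=0$, then $x$ is good.

For repeat-free $x$, Lemma~\ref{lem:local}(b) with $v=v'$ shows that an atom has $\tO(1)$ occurrences of $R$-sources in $\hat x$. So an obstruction at $i$ extends to $\tO(1)$ matching certificates, and $\E_H\beta_H(x)=\tO(1/n)$ by Lemma~\ref{lem:count}. For arbitrary $x$, Lemma~\ref{lem:local}(a) gives $\tO(n)$ ways to choose an atom together with an occurrence of an $R$-source, so $\tO(n^{mD+1})$ certificates match $x$. By Fact~\ref{fact:repeat},
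\[
\E_{x,H}\,\beta_H(x)\leq \tO(1/n)+n^{-mD-2}+n^{-mD-2}\cdot\tO(n^{mD+1})\leq\tfrac12 .
\]

Split the repeats according to their two positions and the $2^\ell=n^{O(1)}$ possible repeated words. Then $\beta_H(x)$ is an explicit sum of polynomially many terms
\[
\mathbf 1[x\in X]\cdot\mathbf 1[V\subseteq\ker H],
\]
where $X$ is a subcube and $V$ is a subspace, with $V=0$ for the repeats. Once some entries of $H$ are fixed, the conditional probability that $V\subseteq\ker H$ is found by Gaussian elimination. We can therefore fix the $h|\cG|$ entries of $H$ one at a time without increasing the conditional expectation. The resulting map satisfies $\sum_x\beta_H(x)\leq2^{n-1}$.

For a binary word $w$ of length at most $n$, let $\mu(w)$ be the sum of $1-\beta_H(x)$ over all $x\in\{0,1\}^n$ with prefix $w$. This integer is computable in polynomial time from the subcubes. It is at least $2^{n-1}$ for the empty word, and $\mu(w)=\mu(w0)+\mu(w1)$ when $|w|<n$.

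To encode an integer $a$, start with the empty word $w$ and maintain the inequality $0\leq a<\mu(w)$. Put $b=\max\{\mu(w0),0\}$. If $a<b$, append $0$ to $w$. Otherwise append $1$ and replace $a$ by $a-b$, which is less than $\mu(w)-b\leq\mu(w1)$. After $n$ steps we reach a word $x$ with $0\leq a<1-\beta_H(x)$, so $\beta_H(x)=0$ and $a=0$. The original integer is thus the sum of the subtracted values $b$, and these can be recomputed from $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Write $N$ for the required block length, and put $n'=\lceil(\kappa+2\eps)\log_2N\rceil$ and $n=N-n'$. Take $H$ from Lemma~\ref{lem:encode}. The label of a good word is computable in polynomial time: list all sets of at most $m$ atoms to obtain the families $\cW_r(x)$, and run the greedy rule of Lemma~\ref{lem:second}.

A greedy search through $\{0,1\}^{n'}$ takes polynomial time and finds $\Omega(2^{n'}/(n')^{2k})$ words with pairwise edit distance greater than $2k$. This exceeds the number of labels, so we can assign a different such word $T(\lambda)$ to each label $\lambda$. We encode a message of $n-1$ bits as the concatenation $x\,T(\lambda(x))$, where $x$ is its image under the injection of Lemma~\ref{lem:encode}. The redundancy is $n'+1\leq(\kappa+3\eps)\log_2N$.

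For words $u,v$ and letters $a,b$, the usual recurrence for edit distance gives
\[
d(ua,vb)=\min\big\{d(u,v)+\mathbf 1[a\neq b],\ d(ua,v)+1,\ d(u,vb)+1\big\}\geq d(u,v).
\]
So removing equally many letters from the ends of two words does not increase their distance. By symmetry, the same holds at their beginnings.

Consider the codewords within distance $k$ of a received word $y$. Any two of them are within distance $2k$. Removing their first $n$ letters shows that their suffixes $T(\lambda(x))$ are within distance $2k$, so their labels are equal. Removing the last $n'$ letters from them and from $y$ shows that their prefixes $x$ are all within distance $k$ of one word. By Lemma~\ref{lem:label}, there are at most $t$ of them.

The decoder lists the $O(N^k)$ words of length $N$ within distance $k$ of $y$. It applies the left inverse from Lemma~\ref{lem:encode} to the first $n$ bits of each, and keeps the word if the result is a message whose encoding is that word. Replacing $\eps$ by $\eps/3$ completes the proof.
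\end{proof}

\end{document}
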